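# Not Forgetting Costs a Linear Local Privacy Budget

Claude

*Autonomous unpublished manuscript*

## Abstract

In gossip learning without forgetting, $N$ protected agents must agree on an update that leaves the model's outputs at their private samples unchanged. Bayram, Belabbas and Başar give local differential privacy to the agent being learned, and a weaker guarantee to the protected agents. We determine the price of giving local differential privacy to all agents, when their linearized responses are Gaussian.

Suppose each agent has budget $\varepsilon=o(N)$ and $\delta=o(1)$. Then every protocol, with any number of rounds and in any dimension, changes the protected outputs with the same empirical distribution as an update chosen without looking at the data. Under pure privacy, the best reduction in mean-square forgetting is $\Theta(\sqrt{\varepsilon/N})$ for $1\le\varepsilon\le N$ in high dimension. A budget of $O(N)$ makes forgetting nearly exponentially small. The optimal budget is therefore $\Theta(N)$, and the optimal total communication is $\Theta(N^2)$ bits.

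## 1 Introduction

Tuning without Forgetting (TwF) restricts each update of a neural ODE to directions that preserve, to first order, the outputs at previously learned samples [2]. The distributed algorithm of [1] computes such a direction by gossip. The teacher, whose sample is being learned, releases a locally differentially private gradient. The protected agents, whose samples have already been learned, only mask their messages with random weights. Since every teacher later becomes a protected agent, a differential privacy guarantee for the whole run would have to cover this second role.

One might expect overparameterization to make this cheap. With $d\gg N$ parameters, the admissible directions form a subspace of dimension $d-N$, and the agents need only one approximate member of it. We show that the extra dimensions do not help. Our contributions are the following.

- We prove that a budget of $o(N)$ per agent, or $o(N^2)$ nats in total, gives asymptotically no protection against forgetting (Theorem 1).
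- We determine the privacy–forgetting trade-off up to constant factors (Theorem 2).
- We give a protocol with budget $O(N)$ that nearly eliminates forgetting and stays aligned with the teacher's update (Theorem 3).
- We derive lower bounds for partially observed networks and for memorizing labels (Corollaries 2 and 3).

Diaconis and Freedman [3] showed that every projection of $N$ Gaussian points looks Gaussian when $d=o(N)$. This fails for larger $d$ [4], and the maximal Wasserstein deviation is asymptotically $\sqrt{d/N}$ [5]. The projections reachable by Lipschitz algorithms are studied in [6]. In our results the privacy budget takes the place of the dimension. General information-theoretic bounds [7, 8] give the conclusion of Theorem 1 for transcripts carrying $o(N)$ nats. We extend this range to $o(N^2)$, which is optimal.

The closest lower bound is due to Dagan, Kur and Shamir [9]. They show that finding an approximate null vector takes $\Omega(N^2)$ bits in one pass, or in one-way two-party communication, when $d=N+1$ and the null direction is unique. Our model is incomparable with theirs: each party holds one vector, but interaction and dimension are unrestricted. Interactive lower bounds for estimation [10, 11, 12] concern the recovery of a planted parameter, and our problem has none.

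Our proofs borrow the product structure of posteriors and the chain rule [10, 11], Gaussian perturbation of a data-dependent direction [13], Ornstein–Uhlenbeck smoothing [14], and continuous-time revelation [15]. The new step is to disclose a noisy copy of the output before the protocol starts. A typical agent's posterior remains almost a martingale, and log-convexity along the output direction supplies the uniform integrability needed to stop it.

## 2 Preliminaries

Logarithms are natural. The letters $c,C$ denote positive constants, absolute unless stated otherwise, that may change between lines. We write $\gamma=\mathcal N(0,I_d)$, $D$ for relative entropy, and $\mathrm I$ for mutual information.

**Responses and forgetting.** After time discretization, the control is a vector $u\in\mathbb R^d$, and the output at $x$ is $R(\varphi(u,x))$, with flow $\varphi$ and readout $R$. For lower bounds it suffices to consider one output coordinate. The *response* of protected agent $i$ is $a_i=\nabla_uR(\varphi(u,x^i))$. For a unit direction $v$, define

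$$
\hat\nu_v=\frac1N\sum_{i=1}^N\delta_{\langle a_i,v\rangle},\qquad F(v)=\frac1N\sum_{i=1}^N\langle a_i,v\rangle^2 .
$$

Thus $\hat\nu_v$ is the empirical law of the first-order output changes. We call $F(v)$ the *forgetting*. TwF requires $F(v)=0$.

**Assumption 1.** The responses $a_1,\dots,a_N$ are independent with law $\gamma$.

A direction chosen independently of the data has $\hat\nu_v\approx\mathcal N(0,1)$ and $\mathbb EF(v)=1$. Any other Gaussian law reduces to Assumption 1 by writing $a_i=\bar a+\Sigma^{1/2}a_i'$ and standardizing $\langle a_i,v\rangle$.

For example, let the inputs be Gaussian. The network $\dot x=\tanh(W(t)x+b(t))$ of [1] then has Gaussian responses at $u=0$, where the variation of the endpoint is $\int_0^1(\delta W(t)x+\delta b(t))\,dt$. The system $\dot x=0$, $\dot z=\langle u(t),x\rangle$ with readout $z$ has Gaussian responses at every control.

**Protocols.** We use the fully interactive local model [16]. There is an arbitrary finite number $T$ of rounds. In round $t$, a speaker $i_t\in\{0,\dots,N\}$ publishes

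$$
Z_t\sim\mathcal K_t(\,\cdot\mid a_{i_t},Z_{<t}).
$$

Speaker $0$ has no input and supplies public randomness. The output is a unit vector $v$ determined by the transcript $\Pi=(Z_1,\dots,Z_T)$.

We fix the order of speakers, since dummy messages simulate an adaptive order. Private memory is also covered, since an agent can resample it given its input and the transcript. By Borel isomorphism, we take $Z_t\in[0,1]$.

**Definition 1.** Let $\mathsf P,\mathsf P'$ be the laws of $\Pi$ for two inputs that differ at one agent. The protocol is *$(\varepsilon,\delta)$-LDP* if always $\mathsf P(\mathcal S)\le e^\varepsilon\mathsf P'(\mathcal S)+\delta$ for all events $\mathcal S$. It has *Rényi budget* $\varepsilon$ if always $\mathsf P\ll\mathsf P'$ and $\int(d\mathsf P/d\mathsf P')^2d\mathsf P'\le e^\varepsilon$.

An $(\varepsilon,0)$-LDP protocol has Rényi budget $\varepsilon$. If each agent makes $K$ releases through the clipped Gaussian mechanism of [1] with noise multiplier $\sigma$, the Rényi budget is $4K/\sigma^2$ [17].

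Assumption 1 is in force throughout.

## 3 Main Results

### 3.1 Sublinear Budgets Give No Protection

Let $d_{\rm K}$ denote the Kolmogorov distance.

**Theorem 1.** *Consider any sequence of protocols with $N\to\infty$, where $d$ and $T$ depend arbitrarily on $N$. Suppose that either*

1. *the protocols are $(\varepsilon,\delta)$-LDP with $\varepsilon=o(N)$ and $\delta=o(1)$, or*
2. *$\mathrm I(a_1,\dots,a_N;\Pi)=o(N^2)$.*

*Then $\mathbb E\,d_{\rm K}(\hat\nu_v,\mathcal N(0,1))\to0$.*

The update therefore affects the protected samples as it would affect fresh ones. This holds even if it is not required to help the teacher.

The condition on $\delta$ is necessary. Publishing each response with probability $\delta$ is $(0,\delta)$-LDP, and for $d>N$ it protects about $\delta N$ agents exactly.

**Corollary 1.** *For every $\eta\in(0,1)$ there is $c=c(\eta)>0$ with the following property. If $N\ge1/c$ and $\Pr[F(v)\le1-\eta]\ge\eta$, then the protocol is not $(cN,c)$-LDP, and $\mathrm I(a_1,\dots,a_N;\Pi)\ge cN^2$. In particular, the agents send $\Omega(N^2)$ bits.*

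**Proof.** Otherwise some sequence of such protocols satisfies a hypothesis of Theorem 1. For a large fixed $L$, the lower bound $\int\min(x^2,L)\,d\hat\nu_v$ on $F(v)$ then converges in probability to a number above $1-\eta$. This is a contradiction. ∎

Theorems 1–3 are proved in Section 4.

### 3.2 The Optimal Trade-off

**Theorem 2.**

*(a) For all $N$, $d$ and $\varepsilon\ge1$, every protocol with Rényi budget $\varepsilon$ satisfies*

$$
\mathbb EF(v)\ge1-C\sqrt{\varepsilon/N}.
$$

*(b) If $1\le\varepsilon\le\min(N,d-1)$, some noninteractive $(\varepsilon,0)$-LDP protocol satisfies*

$$
\mathbb EF(v)\le1-c\sqrt{\varepsilon/N}.
$$

Suppose, for instance, that the protected agents of [1] adopt the teacher's Gaussian mechanism. Halving the expected forgetting of even one update then takes $K=\Omega(\sigma^2N)$ releases per agent, whatever vectors they choose to clip.

### 3.3 A Linear Budget Suffices

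Let $\xi$ be a fixed public unit vector, such as the teacher's normalized release. Choose coordinates with $\xi=e_d$. Set

$$
b=\lceil C_0N\rceil,\qquad m=\lfloor N/\log N\rfloor,\qquad c_1=\sqrt{2/\pi},\qquad \rho_j=2^{1-j}\sqrt N,
$$

where $C_0$ is a large constant. The following protocol runs classical iterative refinement with a one-bit sketch as its preconditioner.

**Algorithm 1 (Private refinement).**

1. Each agent sends the signs of its first $b$ coordinates as one message. These form the rows of $S\in\{\pm1\}^{N\times b}$. Set $w_0=\xi$.
2. For $j=0,\dots,m-1$:
   - Agent $i$ sends the point $\hat r_{j,i}$ nearest to $\langle a_i,w_j\rangle$ in the uniform grid of $\lceil5\sqrt N\rceil+1$ points on $[-\rho_j,\rho_j]$.
   - Set $w_{j+1}=w_j-S^\top\hat r_j/(c_1b)$, padding with zeros.
3. Output $v=w_m/\|w_m\|$.

Before it is sent, each message is independently replaced, with probability $N^{-3}$, by a uniform element of its alphabet.

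**Theorem 3.** *For $N\ge C$ and $d\ge CN$, Algorithm 1 is $(CN,0)$-LDP and uses at most $CN$ bits per agent. With probability at least $1-C/N$,*

$$
\langle v,\xi\rangle\ge0.9\qquad\text{and}\qquad F(v)\le4^{\,1-\lfloor N/\log N\rfloor}.
$$

Hence neither $o(N)$ nor $o(N^2)$ in Theorem 1 can be replaced by the corresponding $O(\cdot)$.

**Remark 1.** The linear cost comes from the absence of trust. A trusted curator can sample $v$ from the sphere with density proportional to $\exp(-\frac\varepsilon2\sum_i\min(\langle a_i,v\rangle^2,1))$, which is $\varepsilon$-differentially private [20]. As $d\to\infty$ with $N$ fixed, the output changes become independent, with density proportional to $\exp(-x^2/2-\frac\varepsilon2\min(x^2,1))$. This law has second moment $O(1/\varepsilon)$, for every $N$.

### 3.4 Consequences for Networks and Memorization

Partition the agents into groups of size at most $\ell$. Each group may communicate secretly within itself, and different groups have independent private randomness. An observer sees the messages between groups and the broadcast update $v$.

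**Corollary 2.** *If the observer's view is $(\varepsilon,\delta)$-differentially private for each agent, with $1+\varepsilon=o(N/\ell)$ and $\delta=o(1)$, then the conclusion of Theorem 1 holds.*

**Proof.** List the agents group by group and color them cyclically with $\ell$ colors. Each color has at least $\lfloor N/\ell\rfloor$ agents, at most one per group. For a fixed color, regard the other responses as private randomness of their groups. This gives an $(\varepsilon,\delta)$-LDP protocol for that color, in which groups without that color act as speaker $0$. Apply Theorem 1 to the worst color and use the convexity of $d_{\rm K}$. ∎

On a ring, $n$ evenly spaced observed links therefore force $\varepsilon=\Omega(n)$ as $n\to\infty$. On a star, one honest-but-curious hub forces $\varepsilon=\Omega(N)$.

**Corollary 3.** *Let the inputs $x^i\sim\gamma$ be independent, with independent uniform public labels $y^i\in\{\pm1\}$. Suppose a model is computed by an $(o(N),o(1))$-LDP protocol.*

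*(a) If it is an affine classifier, with weights of any size, its training accuracy tends to $1/2$ in probability.*

*(b) If it has the form $\Psi(Wx)$, with $W\in\mathbb R^{n\times d}$, $n$ fixed, and $\|W\|$, $\|\Psi\|_\infty$, $\mathrm{Lip}(\Psi)$ uniformly bounded, then $\frac1N\sum_iy^i\Psi(Wx^i)\to0$ in probability.*

Part (b) includes tanh neural ODEs with fixed state dimension, bounded controls, clipped output, and a bounded trainable input map. Without privacy, an affine classifier almost surely fits all labels once $d\ge N$.

**Proof.** Condition on the labels and apply Theorem 1 to each class. Both classes have asymptotically the same distribution function along the weight vector, which gives (a).

For (b), take an orthonormal frame of $\min(n,d)$ vectors whose span contains the rows of $W$. Apply Theorem 1 to each fixed unit combination of the frame vectors. By the Cramér–Wold device, the empirical laws of both classes in this frame converge in probability to the standard Gaussian. Their bounded-Lipschitz distance therefore tends to zero. ∎

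## 4 Proofs

### 4.1 Posteriors and a Change of Measure

For each history, define probability measures $\mu_{i,t}$ recursively, starting from $\mu_{i,0}=\gamma$. For $i\ne i_t$, put $\mu_{i,t}=\mu_{i,t-1}$. For $i=i_t$, disintegrate

$$
\mu_{i,t-1}(da)\,\mathcal K_t(dz\mid a,Z_{<t})=\bar{\mathcal K}_t(dz\mid Z_{<t})\,\mu^z_{i,t}(da),
\tag{1}
$$

and put $\mu_{i,t}=\mu_{i,t}^{Z_t}$. If $i_t=0$, put $\bar{\mathcal K}_t=\mathcal K_t$. By induction, the posterior of the responses after round $t$ is $\bigotimes_i\mu_{i,t}$, and $\bar{\mathcal K}_t$ is the law of $Z_t$ given $Z_{<t}$.

To avoid overshoots at stopping times, we reveal each message continuously. Let $\beta^t$ be independent Brownian motions, and let $\zeta^t_r=rZ_t+\beta^t_r$ for $r\ge0$. At time $\tau=t-1+r/(1+r)$, set

$$
\mu_{i_t,\tau}=\int\mu^z_{i_t,t}\,\pi_r(dz),\qquad \pi_r(dz)\propto e^{z\zeta^t_r-rz^2/2}\,\bar{\mathcal K}_t(dz\mid Z_{<t}).
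\tag{2}
$$

The other posteriors stay constant during the round.

Let $J$ be uniform on $\{1,\dots,N\}$ and let $g\sim\gamma$, both independent of everything else. Write $\mu_\tau=\mu_{J,\tau}$. Let $P$ denote the true probability and $\mathbb E$ its expectation. Given $(J,g)$, the measure $\mu_\tau$ is a posterior of $a_J$, so its integrals of $\gamma$-integrable functions are $P$-martingales.

**Lemma 1.** *Let $\omega=\lambda v+sg$, with $\lambda\in\mathbb R$ and $s>0$. There is a law $Q$ for $(J,\omega,\Pi,\beta)$ such that, on these variables,*

$$
D(P\|Q)\le\frac{\lambda^2}{2s^2N}.
$$

*Under $Q$, given $(J,\omega)$, the process $\int h(\omega,a)\,\mu_\tau(da)$ is a continuous martingale on $[0,T]$ for every measurable $h$ with $h(\omega,\cdot)\in L^1(\gamma)$.*

**Proof.** Under $Q$, draw $(J,\omega,\beta)$ from its true law. Then draw $Z_t$ from its true conditional law given $(\omega,Z_{<t})$ if $i_t\ne J$, and from $\bar{\mathcal K}_t(\cdot\mid Z_{<t})$ if $i_t=J$. The chain rule gives

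$$
D(P\|Q)=\sum_tP(J=i_t)\,\mathrm I(\omega;Z_t\mid Z_{<t})\le\frac{\mathrm I(\omega;\Pi)}N .
$$

Moreover,

$$
\mathrm I(\omega;\Pi)\le\mathbb E\,D\big(\mathcal N(\lambda v,s^2I)\,\|\,\mathcal N(0,s^2I)\big)=\frac{\lambda^2}{2s^2}.
$$

The process is constant in rounds with $i_t\ne J$. In any other round, put $\bar h(z)=\int h(\omega,a)\,\mu^z_{J,t}(da)$. By (1), its conditional $Q$-mean is the value of the process at time $t-1$. Integrability follows by applying the same identity to $|h|$.

By Bayes' formula and (2), the process during this round is the conditional $Q$-expectation of $\bar h(Z_t)$. It is continuous in $r$ by dominated convergence. It tends to $\bar h(Z_t)$ as $r\to\infty$ by martingale convergence, because $\zeta^t_r/r\to Z_t$. ∎

The same argument shows that the $P$-martingales above are continuous.

We use three comparisons between $P$ and $Q$. With $D=D(P\|Q)$, an event $\mathcal S$, and a bounded variable $X$,

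$$
\mathrm{TV}(P,Q)\le\sqrt{D/2},\qquad P(\mathcal S)\le2Q(\mathcal S)+2D,
\tag{3}
$$

$$
|\mathbb EX-\mathbb E_QX|\le2\sqrt{D\,\mathbb EX^2}+D\sup|X|.
\tag{4}
$$

The first is Pinsker's inequality. For the others, put $\varrho=\sqrt{dQ}-\sqrt{dP}$, so that $\int\varrho^2\le D$. Then use $dP\le2\,dQ+2\varrho^2$ and $dQ-dP=2\varrho\sqrt{dP}+\varrho^2$.

For $s\in(0,1)$, write $\bar s=\sqrt{1-s^2}$ and define

$$
G_\tau(w)=\int\frac{d\mathcal N(w,\bar s^2I)}{d\gamma}(a)\,\mu_\tau(da).
$$

Under the law of Lemma 1, $G_\tau(\omega)$ is a nonnegative continuous martingale starting at $1$.

Let $O_sq(g)=\int q(sg+\bar sg')\,\gamma(dg')$ be the Ornstein–Uhlenbeck operator. If $\mu_\tau=p\gamma$, then

$$
G_\tau(w+sg)=O_s[p(\cdot+w)](g).
$$

For a probability density $q$ with respect to $\gamma$, write $\mathrm{Ent}(q)=\int q\log q\,d\gamma$. The Gaussian logarithmic Sobolev inequality gives $\mathrm{Ent}(O_sq)\le s^2\,\mathrm{Ent}(q)$ [18, Ch. 5]. By Pinsker's inequality,

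$$
\int|O_sq-1|\,d\gamma\le s\sqrt{2\,\mathrm{Ent}(q)}.
\tag{5}
$$

### 4.2 Proof of Theorem 1

Privacy enters only through the quantity $\Delta=\mathbb E|G_T(sg)-1|$.

**Proposition 1.** *If $s\to0$, $s^2N\to\infty$ and $\Delta\to0$, then $\langle a_J,v\rangle$ converges in law to $\mathcal N(0,1)$.*

**Proof.** Let $\kappa=\Delta+1/(s\sqrt N)$. It tends to zero, and we assume $\kappa\le1$. Put $\psi_\tau(\lambda)=G_\tau(\lambda\bar sv+sg)$. Let $\nu_\tau$ be the image of the finite measure

$$
\frac{d\mathcal N(sg,\bar s^2I)}{d\gamma}(a)\,\mu_\tau(da)
$$

under $a\mapsto y=\langle a-sg,v\rangle/\bar s$. Taking a ratio of Gaussian densities gives

$$
\psi_\tau(\lambda)=\int e^{\lambda y-\lambda^2/2}\,\nu_\tau(dy).
\tag{6}
$$

Consider the event

$$
\mathcal E=\Big\{\sup_\tau\psi_\tau(0)\le2,\quad\sup_\tau\psi_\tau(2)\le1/\kappa,\quad\sup_\tau\psi_\tau(-2)\le1/\kappa\Big\}.
$$

The process $\psi_\tau(0)$ is a $P$-martingale. By Doob's inequality, the first condition fails with probability at most $\Delta$.

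For $|\lambda|\le2$, Lemma 1 and (3) provide a law $Q_\lambda$, within total variation $\kappa$ of $P$, under which $\psi_\tau(\lambda)$ is a nonnegative martingale starting at $1$. Each of the other two conditions therefore fails with probability at most $2\kappa$. Thus $P(\mathcal E^c)\le5\kappa$.

On $\mathcal E$, Hölder's inequality in (6) gives, for all $\tau$ and $0\le\lambda\le1$,

$$
\psi_\tau(\pm\lambda)\le\psi_\tau(0)^{1-\lambda/2}\big(e^2\psi_\tau(\pm2)\big)^{\lambda/2}\le\sqrt{2e^2/\kappa}<L:=4/\sqrt\kappa.
$$

Fix $|\lambda|\le1$, and let $X$ be the terminal value of $\psi_\tau(\lambda)$ stopped on reaching $L$. Then $0\le X\le L$ and $\mathbb E_{Q_\lambda}X=1$. On $\mathcal E$, we have $X=\psi_T(\lambda)$. Consequently,

$$
\big|\mathbb E[\psi_T(\lambda)\mathbf 1_{\mathcal E}]-1\big|\le L\kappa+5L\kappa=24\sqrt\kappa.
$$

By (6), the measure $\mathbb E[\nu_T\mathbf 1_{\mathcal E}]$ has Laplace transform converging to $e^{\lambda^2/2}$ on $[-1,1]$. Its mass therefore tends to one, and it converges weakly to $\mathcal N(0,1)$.

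It remains to identify $\mathbb E\nu_T$. The symmetry of a correlated Gaussian pair gives

$$
\frac{d\mathcal N(sg,\bar s^2I)}{d\gamma}(a)\,\gamma(dg)=\mathcal N(sa,\bar s^2I)(dg).
\tag{7}
$$

Substituting $g=sa+\bar sg'$ shows that $\mathbb E\nu_T$ is the law of $\bar s\langle a_J,v\rangle-s\langle g',v\rangle$, with $g'\sim\gamma$ independent. This probability measure dominates $\mathbb E[\nu_T\mathbf 1_{\mathcal E}]$, so it has the same weak limit. The claim follows because $s\to0$. ∎

**Proof of Theorem 1.** In case 1, put $k=1+\varepsilon$. In case 2, put $k=1+\mathrm I(a_1,\dots,a_N;\Pi)/N$ and $\delta=0$. We claim that

$$
\Delta\le2\delta+s\sqrt{2k}.
\tag{8}
$$

In case 2, the product structure of the posterior gives $\mathbb ED(\mu_T\|\gamma)=k-1$. Then (8) follows from (5) and Jensen's inequality.

In case 1, averaging the privacy inequality gives, for every $i$ and every event $\mathcal S$,

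$$
P_{a_i,\Pi}(\mathcal S)\le e^\varepsilon(\gamma\otimes P_\Pi)(\mathcal S)+\delta.
$$

Hence $\mu_T=\mu'+\mu''$, where $\mu'=\mu_T\wedge e^\varepsilon\gamma$ and $\mathbb E\mu''(\mathbb R^d)\le\delta$. Replace $\mu''$ by $\mu''(\mathbb R^d)\gamma$. By (7), this changes $G_T(sg)$ by at most $2\delta$ in $L^1(P)$. The new probability measure has density at most $e^\varepsilon+1\le e^k$, so (5) proves (8).

Choose $s=(kN)^{-1/4}$. Since $1\le k=o(N)$, all hypotheses of Proposition 1 hold.

To pass from one agent to the empirical law, fix any $\lfloor N/2\rfloor$ disjoint ordered pairs of agents. Regard each pair as one agent with response in $\mathbb R^{2d}$. A leftover agent acts as speaker $0$.

Given $\Pi$, the variable $G_T$ for a pair, at its own Gaussian argument, is a product of two independent nonnegative variables $G,G'$ of mean one. Thus

$$
\mathbb E|GG'-1|\le\mathbb E|G-1|+\mathbb E|G'-1|,
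$$

and the value of $\Delta$ for the paired protocol is at most $3\Delta$.

Apply Proposition 1 to the direction $(\alpha_1v,\alpha_2v)$, for fixed $\alpha_1^2+\alpha_2^2=1$. The convergence holds for every sequence of pairings, so it also holds after averaging over pairings. By the Cramér–Wold device, for uniformly chosen distinct $J,J'$,

$$
(\langle a_J,v\rangle,\langle a_{J'},v\rangle)\Rightarrow\mathcal N(0,I_2).
$$

For each $x$, the mean of $\hat\nu_v((-\infty,x])$ therefore tends to the Gaussian distribution function at $x$, and its variance tends to zero. The limit is continuous, so monotonicity makes the convergence uniform in $x$. ∎

### 4.3 Proof of Theorem 2

**Proof of part (a).** Put $\theta=\varepsilon/N$. We may assume $\theta\le1$.

Joint convexity of $(x,y)\mapsto x^2/y$ lets us average the Rényi bound over the inputs. It shows that $\mu_T$ has a density $p_T$ with

$$
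\mathbb E\|p_T\|_{L^2(\gamma)}^2\le e^\varepsilon.
\tag{9}
$$

The earlier densities $p_\tau$ are conditional expectations of $p_T$, so $\|p_\tau\|_2^2$ is a submartingale. Define

$$
M_\tau=\int(aa^\top-I)\,\mu_\tau(da),\qquad x_\tau=\Big(\int\langle a,v\rangle^2\mu_\tau(da)\Big)^{1/2}.
$$

A star denotes the supremum of the absolute value over $\tau$.

*Step 1: an upper tail.* We show that

$$
P(x^*>r)\le C(e^{-r}+\theta)\qquad(r\ge0).
\tag{10}
$$

We may assume $\Lambda:=e^r/4\ge1$. Outside an event of probability $\Lambda^{-2}$, Doob's inequality gives $\|p_\tau\|_2^2\le e^\varepsilon\Lambda^2$ at all rational times.

Suppose this holds and $x^*>r$. Choose a rational $\tau$ with $x_\tau>r$. Since $y\mapsto\cosh\sqrt y$ is convex, some $v'\in\{v,-v\}$ satisfies

$$
z:=\int e^{\langle a,v'\rangle-1/2}\mu_\tau(da)\ge e^{-1/2}\cosh r\ge\Lambda.
$$

These choices do not depend on $g$. The function $q=p_\tau(\cdot+v')/z$ is a probability density with respect to $\gamma$. By Hölder's inequality,

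$$
\int q^{3/2}d\gamma=z^{-3/2}\int p_\tau^{3/2}e^{\langle a,v'\rangle-1/2}d\gamma\le z^{-3/2}\|p_\tau\|_2^{3/2}e^{3/2}\le e^{3\varepsilon/4+3/2}.
$$

Jensen's inequality then gives $\mathrm{Ent}(q)\le2\log\int q^{3/2}d\gamma\le9\varepsilon/2$.

Take $s=1/(6\sqrt\varepsilon)$. By (5), $\int(1-O_sq)_+d\gamma\le1/4$. With probability at least $1/2$ over $g$, therefore,

$$
G_\tau(v'+sg)=z\,O_sq(g)\ge\Lambda/2.
$$

On the other hand, for each fixed sign, Lemma 1 and (3) give

$$
P\Big(\sup_\tau G_\tau(\pm v+sg)\ge\Lambda/2\Big)\le4/\Lambda+36\theta.
$$

Thus $P(x^*>r)\le\Lambda^{-2}+4(4/\Lambda+36\theta)$, which proves (10).

*Step 2: two error terms.* For $x\ge-1$, let

$$
\chi(x)=\frac{x^2}{x+2}=x-2+\frac4{x+2}.
$$

Define

$$
U_\tau=\frac{g^\top\chi(M_\tau)g}{\varepsilon},\qquad V_\tau=\frac{g^\top M_\tau g-\operatorname{tr}M_\tau}{\varepsilon}.
$$

Under $P$, $V_\tau$ is a martingale. By convexity of the matrix inverse, $U_\tau$ is a nonnegative submartingale.

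Let $\mathcal H=\mathrm{Ent}(p_T)$. Since $\mathcal H\le\log\|p_T\|_2^2$, inequality (9) gives $P(\mathcal H>\varepsilon+r)\le e^{-r}$. Hence $\mathbb E\mathcal H^2\le5\varepsilon^2$.

The centered Gaussian maximizes entropy for a given second-moment matrix. Also, $x-\log(1+x)\ge\chi(x)/2$ for $x>-1$, by differentiation. Together these give

$$
\mathcal H\ge\tfrac12\big(\operatorname{tr}M_T-\log\det(I+M_T)\big)\ge\tfrac14\operatorname{tr}\chi(M_T).
$$

Since $x^2\le\chi(x)(\chi(x)+4)$, we also have $\|M_T\|_F^2\le16\mathcal H(\mathcal H+1)$. Integrating over $g$ yields

$$
\mathbb EU_T^2\le\frac{3\,\mathbb E(\operatorname{tr}\chi(M_T))^2}{\varepsilon^2}\le C,\qquad \mathbb EV_T^2=\frac{2\,\mathbb E\|M_T\|_F^2}{\varepsilon^2}\le C.
$$

By Doob's $L^2$ inequality,

$$
\mathbb E(U^*)^2+\mathbb E(V^*)^2\le C.
\tag{11}
$$

*Step 3: stopping.* Let $\omega=v+g/\sqrt\varepsilon$, and define

$$
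Y_\tau=\omega^\top M_\tau\omega-\frac{\operatorname{tr}M_\tau}{\varepsilon}=x_\tau^2-1+\frac{2v^\top M_\tau g}{\sqrt\varepsilon}+V_\tau.
$$

Then $\mathbb EY_T=\mathbb EF(v)-1$. Lemma 1 gives a law $Q$, with $D(P\|Q)\le\theta/2$, under which $Y_\tau$ is a continuous martingale starting at $0$.

Cauchy–Schwarz with the positive definite matrix $M_\tau+2I$ gives

$$
\frac{2|v^\top M_\tau g|}{\sqrt\varepsilon}\le2\sqrt{(1+x_\tau^2)U_\tau}\le1+x_\tau^2+U_\tau.
$$

Therefore

$$
-2-U^*-V^*\le Y_\tau\le2(x^*)^2+U^*+V^*.
\tag{12}
$$

Put $L=\theta^{-1/2}$. From (10),

$$
\mathbb E\min((x^*)^2,L)^2=\int_0^{\sqrt L}4r^3P(x^*>r)\,dr\le C(1+\theta L^2)\le C.
$$

With (11) and (12), this gives $\mathbb E\min(Y^*,L)^2\le C$. In particular, $P(Y^*\ge L)\le C\theta$.

Let $X$ be the terminal value of $Y_\tau$ stopped on reaching $\pm L$. Then $\mathbb E_QX=0$ and $|X|\le\min(Y^*,L)$. Inequality (4) gives $|\mathbb EX|\le C\sqrt\theta$. Finally, (12) implies

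$$
Y_T\ge X-(L+2+U^*+V^*)\mathbf 1_{\{Y^*\ge L\}}.
$$

Taking expectations and using Cauchy–Schwarz with (11), we obtain $\mathbb EY_T\ge-C\sqrt\theta$. ∎

**Proof of part (b).** Let $b=\lfloor\varepsilon\rfloor+1$, so that $2\le b\le\min(2\varepsilon,d)$. Each agent reports the signs of its first $b$ coordinates, flipping each independently with probability $1/(1+e^{1/2})$. The total budget is $b/2\le\varepsilon$.

The reports form a matrix $S$ of independent uniform signs. Given $S$, the corresponding coordinates are independent, with second moment one and means $c_0S_{ij}$, where $c_0=\sqrt{2/\pi}\tanh(1/4)$. Put $H=S^\top S/N-I_b$, which has zero diagonal. Let $v$ be a unit eigenvector for its smallest eigenvalue, padded with zeros. Then

$$
\mathbb E[F(v)\mid S]=1+c_0^2\lambda_{\min}(H).
$$

We have $\mathbb E\operatorname{tr}H^2=b(b-1)/N\ge b^2/(2N)$. In $\mathbb E\operatorname{tr}H^4$, each term with four distinct indices equals $N^{-3}$. There are at most $2b^3$ other nonzero terms, each at most $\mathbb EH_{12}^4\le3/N^2$. Since $b\le2N$, it follows that $\mathbb E\operatorname{tr}H^4\le8b^3/N^2$. By Hölder's inequality,

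$$
\mathbb E\operatorname{tr}|H|\ge\frac{(\mathbb E\operatorname{tr}H^2)^{3/2}}{(\mathbb E\operatorname{tr}H^4)^{1/2}}\ge\frac{b^{3/2}}{8\sqrt N}.
$$

Because $\operatorname{tr}H=0$, we have $-\lambda_{\min}(H)\ge\operatorname{tr}|H|/(2b)$. Thus $\mathbb EF(v)\le1-(c_0^2/16)\sqrt{\varepsilon/N}$. ∎

### 4.4 Proof of Theorem 3

A message with an alphabet of size $n$ takes every value with probability at least $N^{-3}/n$. Its privacy cost is therefore at most $\log(nN^3)$. Each agent's total cost is $b\log2+O(m\log N)=O(N)$, and it sends $O(N)$ bits. The probability that any message is replaced is $O(1/N)$. It remains to analyze the run without replacements.

Let $A$ have rows $a_i^\top$, and let $A'$ consist of its first $b$ columns. Put $H=A'S^\top/(c_1b)$, so that $\mathbb EH=I_N$. For fixed unit vectors $y,y'$, the variable $y^\top Hy'$ is an average of $b$ independent terms. Each is a product of two variables with bounded sub-Gaussian norms. Bernstein's inequality [19, Ch. 2] gives

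$$
P\big(|y^\top(H-I)y'|>1/8\big)\le2e^{-cb}.
$$

The same holds for $SS^\top/b$. Take a union bound over two $1/4$-nets of size at most $9^N$, and choose $C_0$ large. Together with Chebyshev's inequality for $\|A\xi\|^2$, this shows that with probability $1-O(1/N)$,

$$
\|H-I\|\le\tfrac14,\qquad\|S\|\le2\sqrt b,\qquad\|A\xi\|\le\rho_0.
$$

Write $r_j=Aw_j$. If $\|r_j\|\le\rho_j$, the grid gives $\|\hat r_j-r_j\|\le\rho_j/5$. Hence

$$
\|r_{j+1}\|=\|(I-H)r_j+H(r_j-\hat r_j)\|\le\frac{\rho_j}4+\frac54\cdot\frac{\rho_j}5=\rho_{j+1}.
$$

By induction, this holds for all $j<m$. Moreover, $w_m-\xi$ is orthogonal to $\xi$, and

$$
\|w_m-\xi\|\le\frac2{c_1\sqrt b}\sum_j\frac65\rho_j\le\frac{13}{\sqrt{C_0}}.
$$

For large $C_0$, we obtain $1\le\|w_m\|\le1/0.9$. Therefore $\langle v,\xi\rangle\ge0.9$ and $F(v)\le\rho_m^2/N=4^{1-m}$. ∎

## 5 Conclusion and Future Work

The local privacy guarantee of [1] cannot in general be extended to the protected agents at a budget sublinear in their number. For Gaussian responses, the optimal budget is $\Theta(N)$, and neither more interaction nor more parameters lowers this order.

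The lower bounds are information-theoretic and do not exclude cryptographic aggregation. They also do not cover every response distribution. For example, coordinate-vector responses in very high dimension are orthogonal to a random coordinate direction with high probability.

Two questions remain open: whether Theorem 1 has an analogue for the non-Gaussian responses of a tanh network at general controls, and what the sharp constant in the linear threshold is.
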